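# Minimax Sample Size and Rounds for Underspecified Linear Instrument Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailer, Hartford and Kilbertus (2023) estimate the effect of a $d$-dimensional treatment with a library of $N<d$ instruments, at most $m$ of which can be applied together. We determine how far their sequential approach can be improved. We assume a linear Gaussian model with $d\ge 2N$, bounded noise covariance, an effect of norm at most one, and an unknown first stage with singular values in $[1,\kappa]$ for fixed $\kappa>1$. Doses lie in $[-1,1]$, and a round is a batch of parallel experiments.

If the selected instruments are randomized independently, estimating the instrumented part of the effect to a small error $\varepsilon$ needs at least order $dN/(m\varepsilon^2)$ units, whatever the selection rule. With freely chosen doses and a fixed number $T\ge2$ of rounds, the optimal number of units is of order

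$$
\frac{n_\star}{\varepsilon^2}+\frac{n_G}{\varepsilon^{1/(T-1)}},\qquad n_\star=d+\frac{dN}{m^2}+\frac{N^2}{m},\qquad n_G=\frac{\sqrt{dN^3}}{m}.
$$

For budgets $n_\star\ll n\ll n_G$ we also find the constant: the minimax error converges to $1/\cosh\big((T-1)\log\frac{\kappa+1}{\kappa-1}\big)$. In this range uniformly consistent estimation is possible, but not in any bounded number of rounds.

## 1 Introduction

**Motivation.** A drug screen may record thousands of gene expression levels while offering far fewer compounds, only some of which a cell tolerates together. Ailer et al. (2023) model this as an underspecified instrumental variable (IV) problem. They estimate the projection of the causal effect onto the span of the instruments, merge such estimates across experiments, and choose the next subset of instruments from prior similarities. Their guarantees are asymptotic in the sample size at fixed dimensions. In that limit, separate experiments recover the same vector as an ideal experiment with the whole library.

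In high dimensions, splitting up the ideal experiment costs samples. One may hope to recover this cost by adapting to the data. But adaptation takes time, since each round must be measured before the next is planned.

**Main goal and contributions.** We ask: *What is the smallest error attainable with $n$ units, $T$ rounds, and at most $m$ instruments per unit?* In the well-conditioned linear Gaussian model of Section 2, with $d\ge2N$, we show the following.

- Selecting subsets adaptively and randomizing their members independently cannot beat the minimax rate of a fixed design. This holds even if all similarities and the norm of the effect are known.
- Adaptive doses reduce the sample size from order $dN/m$ to order $n_\star$, and no further. The rate of the ideal experiment is attainable precisely when $m\gtrsim\sqrt N+N^2/d$.
- We determine the minimax rate for each fixed number of rounds, without logarithmic gaps.
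- For $n_\star\ll n\ll n_G$ we determine the limiting minimax error exactly. It is attained by a Chebyshev iteration that performs one step per round.

The lower bounds in the last two items assume that the inner products between instruments are unknown.

**Related work.** Besides Ailer et al. (2023), the closest work is Ailer et al. (2024), who adaptively narrow bounds on a scalar query in nonlinear underspecified models. Chandak et al. (2024) adapt the instrument distribution to estimate an identified effect. Zhao et al. (2024) give nearly matching sample complexity bounds for finding the best treatment with a square, invertible first stage. Shyamal et al. (2025) optimize independent randomization of combinations of direct interventions. These works do not give the minimax error of the projected effect or its dependence on the number of rounds.

Chebyshev-type lower bounds for linear systems go back to Nemirovski and Yudin (1983). Chewi et al. (2024) and Dereziński et al. (2026) treat randomized algorithms with exact matrix–vector products; see also Shamir (2026). Those bounds count queries and do not apply here, because a single round can measure every instrument many times. Kacham and Woodruff (2023) bound the rounds needed to recover a low-rank matrix from noisy measurements. Our argument adapts the round-by-round reasoning of pointer chasing (Nisan and Wigderson, 1993) to rotations in Wasserstein distance, using the bidiagonal form of Golub and Kahan (1965). Other borrowed tools are credited where they are used.

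## 2 Background and Problem Setting

Throughout, $1\le m\le N$, $d\ge2N$ and $\kappa>1$. A unit receives a dose vector $Z\in[-1,1]^N$ with at most $m$ nonzero entries. We observe

$$
X=\alpha^\top Z+\epsilon_X\in\mathbb R^d,\qquad Y=X^\top\beta+\epsilon_Y .
$$

The pairs $(\epsilon_X,\epsilon_Y)$ are i.i.d., jointly Gaussian and centered, and each is independent of the unit's dose and of the past. The model class is given by

$$
\operatorname{Cov}(\epsilon_X)\preceq I,\qquad \operatorname{Var}(\epsilon_Y)\le2,\qquad \|\beta\|\le1,\qquad I\preceq G:=\alpha\alpha^\top\preceq\kappa^2I .
$$

The correlation between $\epsilon_X$ and $\epsilon_Y$, which represents confounding, is arbitrary. With $\gamma=\alpha\beta$, the target is the projection of $\beta$ onto the row space of $\alpha$:

$$
\theta=\alpha^\top w^*,\qquad w^*=G^{-1}\gamma,\qquad \|w^*\|\le\|\theta\|\le1 .
$$

A *$T$-round procedure* chooses the number and doses of the units in each round from earlier data and its own randomness. It never uses more than $n$ units in total, where $n>0$ is real. A round may involve several instrument subsets, whereas a round of Ailer et al. involves one. Our lower bounds therefore also cover their notion of a round.

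Let $\mathbf Z$ be the matrix whose rows are all doses used. A procedure is *uncorrelated* if $\mathbb E[\mathbf Z^\top\mathbf Z]$ is diagonal under every model. This includes every procedure that selects subsets adaptively, gives their members independent Rademacher doses, and possibly stops between experiments. In particular, it includes the algorithm of Ailer et al.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$. Let $\mathcal E_T(n)$ be the infimum, over $T$-round procedures and estimators, of the worst-case value of $\|\hat\theta-\theta\|_{L^2}$. Let $\mathcal E_\infty=\inf_T\mathcal E_T$. Define $\mathcal E_{\rm unc}$ in the same way for uncorrelated procedures with any number of rounds. The zero estimator shows that all these errors are at most one. Put

$$
n_\star=d+\frac{dN}{m^2}+\frac{N^2}{m},\qquad n_G=\frac{\sqrt{dN^3}}m,\qquad n_1=\frac{dN}m,
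$$

$$
\omega(\kappa)=\log\frac{\kappa+1}{\kappa-1},\qquad \rho_T(\kappa)=\frac1{\cosh((T-1)\omega(\kappa))}.
$$

**Theorem 1.** *In this setting the following hold.*

*(a) With constants depending only on $\kappa$,*
$$
\mathcal E_1(n)\asymp\mathcal E_{\rm unc}(n)\asymp\min\{1,\sqrt{n_1/n}\},\qquad \mathcal E_\infty(n)\asymp\min\{1,\sqrt{n_\star/n}\}.
$$

*(b) For $T\ge2$, with constants depending only on $\kappa$ and $T$,*
$$
\mathcal E_T(n)\asymp\min\big\{1,\ \sqrt{n_\star/n}+(n_G/n)^{T-1}\big\}.
$$

*(c) There is $C=C(\kappa)$ such that, for all $T\ge1$ and $n\ge n_\star$,*
$$
\rho_T(\kappa)-C(n/n_G)^{2/3}\ \le\ \mathcal E_T(n)\ \le\ \rho_T(\kappa)+C(n_\star/n)^{1/2}.
$$

All our hard instances have $\theta=\beta$. The lower bounds thus persist when the effect is known to be fully identified.

As an example, take $m=\sqrt N$ and $d=N^{3/2}$, so that $n_\star=3d$. Theorem 1 and Proposition 4 give the following limits of the minimax error as $N\to\infty$.

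| Budget | One round, or uncorrelated | Fixed $T\ge2$ | Unlimited rounds |
|---|---|---|---|
| $n\ll N^{3/2}$ | 1 | 1 | 1 |
| $N^{3/2}\ll n\ll N^{7/4}$ | 1 | $\rho_T(\kappa)$ | 0 |
| $N^{7/4}\ll n\ll N^2$ | 1 | 0 | 0 |
| $n\gg N^2$ | 0 | 0 | 0 |

At $n=N^{13/8}$ the best error is of order $N^{-1/16}$. By (c), reaching this order takes $\log N/(16\,\omega(\kappa))+O(1)$ rounds.

We use two published results.

**(F1)** Let $\Gamma$ be a $p\times p'$ standard Gaussian matrix with $p\le p'$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt p+t$ of $\sqrt{p'}$. Also $\mathbb E\|\Gamma\|\le\sqrt p+\sqrt{p'}$ and $\operatorname{Var}\|\Gamma\|\le1$, so $\|\Gamma\|_{L^2}\le3\sqrt{p'}$ (Davidson and Szarek, 2001).

**(F2)** For $\ell\ge3$, every probability measure $\mu$ on $SO(\ell)$ satisfies
$$
\mathcal W(\mu,\mathrm{Haar})^2\le\frac8{\ell-2}\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar}).
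$$
Here $\mathcal W$ is the quadratic Wasserstein distance, taken in the Frobenius norm for matrices and the Euclidean norm for vectors. This is the transportation inequality of Otto and Villani (2000) for Ricci curvature $(\ell-2)/4$; see Meckes (2019, Ch. 5) for the curvature.

Section 3 builds single-round estimates and proves the lower bounds on sample size. Section 4 combines the estimates across rounds. Section 5 proves the lower bound on rounds and completes the proof of Theorem 1. We abbreviate $a=(\kappa^2+1)/2$, $b=(\kappa^2-1)/2$ and $\omega=\omega(\kappa)$, so that $\cosh\omega=a/b$.

## 3 Estimates from a Single Round

### 3.1 Screening the Library

The first estimate spreads the units evenly over all instruments. To estimate $G$ we multiply two independent estimates of $\alpha$, as in split-sample IV (Angrist and Krueger, 1995).

**Lemma 2.** *For $s>0$ there is a fixed uncorrelated design with at most $2Ns/m+4N$ units, called a screen of precision $s$, whose estimates satisfy, for fixed $v\in\mathbb R^d$ and $w\in\mathbb R^N$,*
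$$
\|\hat\gamma-\gamma\|_{L^2}\le3\sqrt{N/s},\quad \|(\hat\alpha-\alpha)v\|_{L^2}\le\sqrt{N/s}\,\|v\|,\quad \|(\hat\alpha-\alpha)^\top w\|_{L^2}\le\sqrt{d/s}\,\|w\| .
$$
*Two screens give a symmetric $\hat G\succeq I$ with $\|\hat G-G\|_{L^2}\le12\kappa\sqrt{N/s}+18\sqrt{Nd}/s$.*

*Proof.* Split the library into at most $2N/m$ groups of size at most $m$. In each group, use columns of a Hadamard matrix of order between $m$ and $2m$ as doses. Repeat until $\mathbf Z^\top\mathbf Z=s'I$ with $s\le s'\le s+2m$.

Regressing $X$ on $Z$ gives $\hat\alpha-\alpha=E=\Gamma\operatorname{Cov}(\epsilon_X)^{1/2}/\sqrt{s'}$ with $\Gamma$ standard Gaussian. Regressing $Y$ on $Z$ gives $\hat\gamma$, with noise of standard deviation at most $1+\sqrt2$ per unit. The first three bounds follow.

With a second screen, $\hat\alpha\hat\alpha'^\top-G=E\alpha^\top+\alpha E'^\top+EE'^\top$. For a fixed $d\times N$ matrix $D$, (F1) gives $\|ED\|_{L^2}\le3\sqrt{N/s}\,\|D\|$. It also gives $\|E'\|_{L^2}\le3\sqrt{d/s}$. The error is thus at most $6\kappa\sqrt{N/s}+9\sqrt{Nd}/s$ in $L^2$. Symmetrizing, and then raising eigenvalues below one to one, at most doubles it. ∎

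### 3.2 Combined Doses

A screen needs order $n_1$ units to estimate $\alpha^\top w$. If $w$ is known beforehand, it is cheaper to dose in proportion to $w$. This is the principle of $c$-optimal design (Elfving, 1952). We respect the limit $m$ by using sorted blocks, a device from compressed sensing (Candès et al., 2006).

**Lemma 3.** *Given $w\in\mathbb R^N$ and $0<\eta\le1$, one round with at most $5n_\star/\eta^2$ units gives $\hat x$ and $\hat g$ with*
$$
\|\hat x-\alpha^\top w\|_{L^2}\le\eta\|w\|,\qquad \|\hat g-(\gamma-Gw)\|_{L^2}\le3\kappa\eta(1+\|w\|).
$$

*Proof.* Write $w=\sum_jw^{(j)}$, where $w^{(1)}$ holds the $m$ entries of largest magnitude, $w^{(2)}$ the next $m$, and so on. Omit zero blocks and put $l_j=\|w^{(j)}\|_\infty$. Since $l_{j+1}\le\|w^{(j)}\|_1/m$,
$$
l:=\sum_jl_j\le\|w\|_\infty+\|w\|_1/m\le(1+\sqrt N/m)\|w\| .
$$
Let $s=2d(1+N/m^2)/\eta^2$. Give the dose $w^{(j)}/l_j$ to $\lceil sl_j/l\rceil$ units, and let $\bar X_j$ be their mean treatment vector. Then $\hat x=\sum_jl_j\bar X_j$ is unbiased for $\alpha^\top w$. Its mean squared error is at most $dl^2/s\le\eta^2\|w\|^2$.

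In the same round, run a screen of precision $N/\eta^2$ and put $\hat g=\hat\gamma-\hat\alpha\hat x$. Then
$$
\hat g-(\gamma-Gw)=(\hat\gamma-\gamma)-\alpha(\hat x-\alpha^\top w)-(\hat\alpha-\alpha)\hat x .
$$
The screen is independent of $\hat x$. The three terms therefore have $L^2$ norms at most $3\eta$, $\kappa\eta\|w\|$ and $\eta(\kappa+1)\|w\|$. The number of units is at most $2n_\star/\eta^2+5N\le5n_\star/\eta^2$. ∎

### 3.3 Necessary Sample Sizes

In all lower bounds we take
$$
\epsilon_X\sim\mathcal N(0,I),\qquad \epsilon_Y=\zeta-\epsilon_X^\top\beta,\qquad\text{so that}\quad Y=Z^\top\gamma+\zeta, \tag{1}
$$
where $\zeta$ is an independent standard normal. Observational data, with $Z=0$, are then uninformative. The next proof applies Assouad's method to adaptive designs, as in Arias-Castro et al. (2013).

**Proposition 4.** *Let $(\mathcal E,D)$ be any of $(\mathcal E_\infty,6n/n_\star)$, $(\mathcal E_1,2n/n_1)$ and $(\mathcal E_{\rm unc},2n/n_1)$. Then*
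$$
\mathcal E(n)^2\ge\max\Big\{1-\sqrt D,\ \tfrac12\min\{1,\tfrac1{4D}\}\Big\},
$$
*even if $G$ and $\|\beta\|$ are known. Conversely, a one-round uncorrelated procedure has error at most $C(\kappa)\sqrt{n_1/n}$.*

*Proof.* Consider models indexed by a uniform $\sigma\in\{\pm1\}^p$, in which $p$ coordinates of $\theta$ equal $\tau\sigma_i/\sqrt p$ for some $\tau\in(0,1]$. Suppose that the KL divergence between data laws that differ in sign $i$, averaged over $\sigma$ and $i$, is at most $2\tau^2D$.

Let $\bar\sigma_i=\mathbb E[\sigma_i\mid\text{data}]$. Then $\mathbb E|\bar\sigma_i|$ is the total variation distance between the data laws given $\sigma_i=1$ and $\sigma_i=-1$. By convexity and Pinsker's inequality, the Bayes mean squared error is at least
$$
\frac{\tau^2}p\sum_i\mathbb E[1-\bar\sigma_i^2]\ge\frac{\tau^2}p\sum_i(1-\mathbb E|\bar\sigma_i|)\ge\tau^2(1-\tau\sqrt D).
$$
The choices $\tau=1$ and $\tau=\min\{1,1/(2\sqrt D)\}$ give the two bounds. It remains to construct the models. We compute their divergences by the chain rule over units.

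First take $\alpha=[I_N\ 0]$ and $\beta=(\tau\sigma/\sqrt N,0)$. The divergence for sign $i$ is $2\tau^2\mathbb E(\mathbf Z^\top\mathbf Z)_{ii}/N$. As $\operatorname{tr}\mathbf Z^\top\mathbf Z\le nm$, we may take $D=nm/N^2$.

Next fix a unit vector $u\in\mathbb R^N$ and an orthogonal matrix $O$ with last column $u$. Put
$$
\beta=\sqrt{1-\tau^2}\,e_N+\frac{\tau}{\sqrt{d-N}}\sum_{i=1}^{d-N}\sigma_ie_{N+i},\qquad \alpha=O\,[e_1,\dots,e_{N-1},\beta]^\top .
$$
Here $G=I$, $\gamma=u$ and $\theta=\beta$. Each divergence is $2\tau^2\mathbb E\|\mathbf Zu\|^2/(d-N)$, so we may take $D=2\max_\sigma\mathbb E\|\mathbf Zu\|^2/d$.

- For any procedure, $\|\mathbf Zu\|^2\le n$ if $u=e_1$, and $\|\mathbf Zu\|^2\le nm^2/N$ if $u=\mathbf 1/\sqrt N$. One of the three terms of $n_\star$ is at least $n_\star/3$. Together with the first family, this gives $D=6n/n_\star$.
- For an uncorrelated procedure, $u=\mathbf 1/\sqrt N$ gives $\mathbb E\|\mathbf Zu\|^2\le nm/N$.
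- In one round the design does not depend on the model, so some $u=e_i$ gives $\mathbb E\|\mathbf Zu\|^2\le nm/N$.

For the converse we may assume that $n/n_1$ is large. Run three screens of precision $s\asymp nm/N$, with $s\ge d$. Use two of them to form $\hat w=\Pi(\hat G^{-1}\hat\gamma)$, where $\Pi$ projects onto the unit ball. Then $\|\hat w-w^*\|\le\|\hat G-G\|+\|\hat\gamma-\gamma\|$. Output $\hat\alpha^\top\hat w$, with $\hat\alpha$ from the third screen. By Lemma 2 the error is at most $C\sqrt{d/s}$. ∎

## 4 Sequential Dosing of Instruments

Lemma 3 measures the residual of the system $Gw=\gamma$ at one point per round, without estimating $G$. We feed these residuals to the Chebyshev iteration (Golub and Varga, 1961), whose inexact versions were studied by Golub and Overton (1988). Write $\chi_t=\cosh(t\omega)$.

> **Algorithm 1: Sequential dosing**
>
> **Require:** budget $n$, rounds $T\ge2$, bound $\kappa$
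>
> 1. Set $w_0=0$ and $\eta=\sqrt{15n_\star/n}$.
> 2. For $t=0,\dots,T-2$, obtain $\hat g_t$ from Lemma 3 at $w_t$ with accuracy $(T-1-t)\eta$, and update
> $$\chi_1w_1=\hat g_0/b,\qquad \chi_{t+1}w_{t+1}=2\chi_t(aw_t+\hat g_t)/b-\chi_{t-1}w_{t-1}\quad(t\ge1).$$
> 3. Return $\hat x$ from Lemma 3 at $w_{T-1}$ with accuracy $\eta$.

The proof below shortens $T$ when necessary, so that all accuracies are at most one. For budgets above $n_G$ it uses a preconditioned update instead.

**Proposition 5.** *For all $T\ge1$,*
$$
\mathcal E_T(n)\le\rho_T(\kappa)+C(\kappa)\sqrt{n_\star/n}.
$$
*For all $T\ge2$,*
$$
\mathcal E_T(n)\le C(\kappa,T)\big(\sqrt{n_\star/n}+(n_G/n)^{T-1}\big).
$$

*Proof.* For the first bound we may assume that $T\ge2$ and that $\eta$ is below a small constant depending on $\kappa$, since otherwise the zero estimator suffices. We may also assume $T\le1+\lceil\omega^{-1}\log(2/\eta)\rceil$. Indeed, at that value $\rho_T\le\eta$, and further rounds may be left unused. Hence $\eta T$ is as small as we wish. Algorithm 1 uses at most $5n_\star\eta^{-2}(1+\pi^2/6)\le n$ units.

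Put $M=(aI-G)/b$, so that $\|M\|\le1$. Let $f_t=\chi_t(w^*-w_t)$ and $\xi_t=\hat g_t-(\gamma-Gw_t)$. Using $\chi_{t+1}=2(a/b)\chi_t-\chi_{t-1}$, we get
$$
f_1=Mf_0-\xi_0/b,\qquad f_{t+1}=2Mf_t-f_{t-1}-2\chi_t\xi_t/b .
$$
Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind. On $[-1,1]$ they are bounded by $1$ and $j+1$. Solving the recurrence gives
$$
w^*-w_t=\frac{\mathsf T_t(M)w^*}{\chi_t}-v_t,\qquad v_t=\sum_{s<t}\frac{(2-\mathbf 1_{s=0})\chi_s}{b\,\chi_t}\,\mathsf U_{t-1-s}(M)\,\xi_s .
$$
Since $\chi_s/\chi_t\le2e^{-\omega(t-s)}$, Lemma 3, applied conditionally on the past, yields
$$
\|v_t\|_{L^2}\le\frac{12\kappa\eta}b\sum_{s<t}(t-s)e^{-\omega(t-s)}(T-1-s)(1+\|w_s\|_{L^2}).
$$
If $\|w_s\|_{L^2}\le3$ for all $s<t$, the right side is at most $C\eta T\le1$, and so $\|w_t\|_{L^2}\le3$. By induction this holds throughout. At $t=T-1$ the sum is then at most $4\sum_jj^2e^{-\omega j}$, which gives $\|v_{T-1}\|_{L^2}\le C\eta$.

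Finally, $M$ commutes with $G$, so $\|\alpha^\top\mathsf T_{T-1}(M)w^*\|\le\|\alpha^\top w^*\|\le1$. The output therefore has error at most $1/\chi_{T-1}+C\kappa\eta+3\eta$.

For the second bound we may assume that $n/(n_\star+n_G)$ exceeds a large constant. In each of the first $T-1$ rounds, spend $n/(2T)$ units on Lemma 3 and $n/(2T)$ units on a fresh estimate $\hat G_t$. By Lemma 2,
$$
\|\hat G_t-G\|_{L^2}\le\Delta:=C(\sqrt{n_\star/n}+n_G/n)\le1 .
$$
Start at $w_0=0$ and update $w_{t+1}=\Pi(w_t+\hat G_t^{-1}\hat g_t)$. Then
$$
\|w^*-w_{t+1}\|\le\|\hat G_t-G\|\,\|w^*-w_t\|+\|\xi_t\|.
$$
As $\hat G_t$ is independent of $w_t$, we obtain $\|w^*-w_{T-1}\|_{L^2}\le\Delta^{T-1}+C\sqrt{n_\star/n}$. The last round estimates $\alpha^\top w_{T-1}$ by Lemma 3. ∎

If $G$ is known, taking $\hat G_t=G$ gives error $C\sqrt{n_\star/n}$ in two rounds. Together with Proposition 4, this shows that exact signed inner products can save rounds but cannot improve the fully sequential rate.

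## 5 Necessary Number of Rounds

We arrange the instruments in $T$ groups, with consecutive groups linked by hidden rotations. The outcome reveals a useful dose direction in the first group. Dosing along it reveals the useful direction in the second group, and so on. We show that a procedure with $n\ll n_G$ finds the last direction too late to use it.

### 5.1 Following a Vector Through Hidden Rotations

Let $(R_1,\Sigma_1),\dots,(R_{T-1},\Sigma_{T-1})$, $u_1$ and $\Omega$ be independent. Each $R_j$ is Haar distributed on $SO(r)$, and $\Sigma_j$ is side information about it. The vector $u_1$ has the uniform law $\pi$ on the unit sphere. Put $u_{j+1}=R_ju_j$.

An observer initially knows $\Omega$ and all $\Sigma_j$. In round $t$ it submits a batch of queries of the form $R_jz$ or $R_j^\top z$. It then receives the exact answers together with $u_t$. Let $\mathcal F_t$ be its information after round $t$.

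**Lemma 6.** *Suppose the observer never makes more than $k$ queries in total, $r\ge2k+4$, and the mutual information satisfies $I(R_j;\Sigma_j)\le rk/2$ for every $j$. Then every $\mathcal F_{T-1}$-measurable orthogonal projection $P$ of rank at most $k$ satisfies*
$$
\mathbb E\|Pu_T\|^2\le36T^2k/r .
$$

*Proof.* For $t<T$, let $\mu_t$ be the conditional law of $R_t$ given $\mathcal F_t$. We first show that
$$
\|\mathcal W(\mu_t,\mathrm{Haar})\|_{L^2}\le6\sqrt k. \tag{2}
$$

Run the same observer under a second law, in which $R_t$ is made independent of $\Sigma_t$ and nothing else changes. Let $\mu_t'$ be the conditional law of $R_t$ given the transcript in this second experiment. Data processing and the chain rule give, under the original law,
$$
\mathbb E\,\mathrm{KL}(\mu_t\|\mu_t')\le I(R_t;\Sigma_t)\le rk/2 .
$$

The vectors $u_1,\dots,u_t$ do not involve $R_t$. Its queries determine $R_t$ on a subspace $V$ of dimension at most $k$, spanned by the inputs of forward queries and the answers of transposed queries. By Haar invariance and induction over the queries, $\mu_t'$ is uniform on the rotations with this restriction to $V$. (Compare Theorem 3.1 of Dereziński et al., 2026.) This set is isometric to $SO(r-\dim V)$. Since $r-k-2\ge r/2$, (F2) gives $\mathbb E\,\mathcal W(\mu_t,\mu_t')^2\le8k$.

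To couple $\mu_t'$ with Haar measure, draw a Haar rotation $R'$. Move the images of an orthonormal basis of $V$ to their prescribed values one at a time. For each, use a plane rotation that fixes the values already matched. The product $O$ of these rotations depends on $R'$ only through $R'|_V$, so $OR'$ has law $\mu_t'$. The matrix $O-I$ has rank at most $2k$ and norm at most $2$. Hence $\mathcal W(\mu_t',\mathrm{Haar})^2\le8k$, and (2) follows.

Next, the variables $u_1,R_1,\dots,R_{T-1}$ are conditionally independent given each $\mathcal F_t$. This follows by induction, because given $\mathcal F_{t-1}$, each new observation is a function of just one of them. In particular, $u_t=R_{t-1}u_{t-1}$ with $u_{t-1}$ already known when $t\ge2$.

Let $\mathcal G$ be generated by $\mathcal F_{t-1}$ and the round-$t$ answers about $R_t$. Let $\nu_t$ be the law of $u_t$ given $\mathcal F_{t-1}$. By conditional independence, $\mu_t$ is $\mathcal G$-measurable, and $u_t$ still has law $\nu_t$ given $\mathcal G$.

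For a unit vector $u$, let $\phi(u)$ be the Wasserstein distance between $\pi$ and the law of $Ru$ with $R\sim\mu_t$. The function $\phi$ is 1-Lipschitz, and $\mathcal W(\nu_{t+1},\pi)=\phi(u_t)$. An optimal coupling $(R,R')$ of $\mu_t$ and Haar measure gives
$$
\int\phi^2\,d\pi\le\int\mathbb E\|(R-R')u\|^2\,d\pi(u)=\mathcal W(\mu_t,\mathrm{Haar})^2/r .
$$
The Lipschitz property now implies
$$
\mathbb E[\phi(u_t)^2\mid\mathcal G]^{1/2}\le\mathcal W(\mu_t,\mathrm{Haar})/\sqrt r+\mathcal W(\nu_t,\pi).
$$
Take $L^2$ norms and iterate from $\nu_1=\pi$. By (2), $\|\mathcal W(\nu_T,\pi)\|_{L^2}\le6(T-1)\sqrt{k/r}$. Finally, $u\mapsto\|Pu\|$ is 1-Lipschitz with mean square at most $k/r$ under $\pi$. Thus $\|Pu_T\|_{L^2}\le6T\sqrt{k/r}$. ∎

### 5.2 Hard Instruments

The next lemma chooses the strengths of the links so that a component of size $\rho_T$ lies in the last group.

**Lemma 7.** *Let $T\ge2$ and $1\le s_-<s_+\le\kappa$. There are a lower bidiagonal $T\times T$ matrix $L$ with singular values in $[s_-,s_+]$ and a unit vector $c$ such that*
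$$
Lc\in\mathbb Re_1,\qquad c_T=\rho_T(s_+/s_-),\qquad L_{jj}\in[s_-,s_+],\qquad |L_{j+1,j}|\le b .
$$

*Proof.* Let $\mathsf A$ and $\mathsf D$ be the adjacency and degree matrices of the path on $T$ vertices. Then $J=\mathsf D^{-1/2}\mathsf A\mathsf D^{-1/2}$ has norm one. Let $L$ be the Cholesky factor of the tridiagonal matrix
$$
K=LL^\top=\tfrac12(s_+^2+s_-^2)I-\tfrac12(s_+^2-s_-^2)J .
$$
The singular values of $L$ lie in $[s_-,s_+]$, and hence so do its positive eigenvalues $L_{jj}$. Also $|L_{j+1,j}|=|K_{j+1,j}|/L_{jj}\le b$.

Take $c=L^{-1}e_1/\|L^{-1}e_1\|$. The vector $L^{-1}e_T$ is a positive multiple of $e_T$, and $K$ is invariant under reversing the path. Therefore
$$
c_T=\frac{(K^{-1})_{T1}}{\sqrt{(K^{-1})_{11}(K^{-1})_{TT}}}=\frac{(K^{-1})_{T1}}{(K^{-1})_{11}} .
$$
Put $\omega'=\omega(s_+/s_-)$ and $f_j=\cosh((T-j)\omega')$. For $j\ge2$ we have $(\mathsf D^{-1}\mathsf Af)_j=f_j\cosh\omega'$. So $K\mathsf D^{1/2}f\in\mathbb Re_1$, and the last ratio equals $f_T/f_1$. ∎

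It remains to reduce arbitrary noisy experiments to Lemma 6. Only a few directions can be measured intensively, and we reveal those exactly. All other measurements can be generated from noisy copies that are drawn in advance.

**Proposition 8.** *Let $T\ge2$, $q=n/n_G$ and $\delta=2\sqrt{N/d}$. Assume $\kappa':=\kappa(1-\delta)/(1+\delta)>1$. For every $\varphi\ge\max\{1/N,(4\kappa bT^2q)^{2/3}\}$,*
$$
\mathcal E_T(n)\ge\rho_T(\kappa')\Big(1-72T^3\varphi-\frac{2\kappa^2T^2q\delta}{\varphi}\Big)-3\delta-3e^{-N/8}.
$$

*Proof.* We may assume $72T^3\varphi<1$, which implies $T<N$. Put
$$
r=\lfloor N/T\rfloor\ge\frac N{2T},\qquad k=\varphi N\ge1,\qquad \lambda=\frac{4Tnm}k,\qquad h=\frac{\kappa^2T\lambda}d=\frac{2\kappa^2T^2q\delta}\varphi .
$$
Then $r>36T^2k\ge2k+4$. Fix a procedure and an estimator. Projecting onto the unit ball cannot increase the error, so assume $\|\hat\theta\|\le1$.

*Step 1: the prior.* Take $L$ and $c$ from Lemma 7 with $s_-=1/(1-\delta)$ and $s_+=\kappa/(1+\delta)$. Draw $R_j$ and $u_j$ as in Section 5.1. Independently, draw $B\in\mathbb R^{N\times d}$ with i.i.d. $\mathcal N(0,1/d)$ entries. Divide its rows into blocks $B_1,\dots,B_T$ of size $r$ and a possibly empty remainder $B_0$. Define the corresponding blocks of $\alpha$ by
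$$
\alpha_0=L_{11}B_0,\qquad \alpha_1=L_{11}B_1,\qquad \alpha_{j+1}=L_{j+1,j}R_jB_j+L_{j+1,j+1}B_{j+1}.
$$
Thus $\alpha=\mathbf LB$, where $\mathbf L$ is orthogonally similar to $(L\otimes I_r)\oplus L_{11}I$. The similarity has diagonal blocks $I,R_1,R_2R_1,\dots$

Let $\mathbf c$ be the unit vector with blocks $c_ju_j$ and zero remainder. Put
$$
\beta=(1-\delta)B^\top(BB^\top)^{-1}\mathbf c,\qquad \beta^\circ=B^\top\mathbf c=\sum_jc_jB_j^\top u_j,
$$
and use the noise (1). The vector $\gamma=(1-\delta)\mathbf L\mathbf c$ has blocks $(1-\delta)(Lc)_ju_j$. It therefore depends on $u_1$ alone.

By (F1), with probability at least $1-2e^{-N/2}$, the singular values of $B$ lie in $[1-\delta,1+\delta]$. On this event the model belongs to our class, $\theta=\beta$, and $\|\beta-\beta^\circ\|\le3\delta$. On the complement we use Cauchy–Schwarz and $\mathbb E\|\beta^\circ\|^4\le3$, which holds because $\beta^\circ\sim\mathcal N(0,I/d)$. Taking the $L^2$ norm over prior and data, we obtain
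$$
\text{worst-case error of }\hat\theta\ \ge\ \|\hat\theta-\beta^\circ\|_{L^2}-3\delta-3e^{-N/8}. \tag{3}
$$

*Step 2: simulating the experiments.* Let $H$ range over the $p=2T-1$ matrices $\kappa B_j$ for $1\le j\le T$ and $bR_jB_j$ for $1\le j<T$. For each $H$ and each round $t$, draw a noisy copy
$$
S_{H,t}=H+\lambda^{-1/2}\Gamma_{H,t},
$$
where the $\Gamma_{H,t}$ are independent standard Gaussian matrices.

Let $\mathbf Z_0,\dots,\mathbf Z_T$ be the column blocks of the dose matrix of round $t$. Put $A_H=\sqrt p\,(L_{jj}/\kappa)\mathbf Z_j$ for $H=\kappa B_j$, and $A_H=\sqrt p\,(L_{j+1,j}/b)\mathbf Z_{j+1}$ for $H=bR_jB_j$. The treatment data of this round have the law of
$$
L_{11}\mathbf Z_0B_0+p^{-1/2}\sum_H(A_HH+\Xi_H),
$$
with independent standard Gaussian matrices $\Xi_H$.

Let $P_H$ project onto the right singular vectors of $A_H$ whose squared singular values exceed $\lambda$. We generate each summand as
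$$
A_HP_HH+A_H(I-P_H)S_{H,t}+\big(I-\lambda^{-1}A_H(I-P_H)A_H^\top\big)^{1/2}\Xi_H',
$$
with fresh standard Gaussian $\Xi'_H$. This has the correct conditional law, because $\Gamma_{H,t}$ is independent of the model and of the earlier simulated data. The outcomes are generated from $u_1$ by (1).

Apart from the noisy copies, each summand requires $\operatorname{rank}P_H$ exact products $H^\top z$. Over all rounds, their number is at most
$$
\lambda^{-1}\sum_{t,H}\|A_H\|_F^2\le2p\,nm/\lambda\le k .
$$

*Step 3: reduction to Lemma 6.* Fix $j<T$. Let $\bar S$ and $\bar S'$ be the averages of the $T$ copies of $\kappa B_j$ and of $bR_jB_j$. Gaussian conditioning gives
$$
B_j=\frac{T\lambda\,(\kappa\bar S+bR_j^\top\bar S')}{d+(\kappa^2+b^2)T\lambda}+W_j, \tag{4}
$$
where $W_j$ is independent of $R_j$ and the copies jointly. Let $\Sigma_j$ consist of these $2T$ copies and $W_j$. By (4), given $\Sigma_j$, the product $B_j^\top z$ is determined by the single query $R_jz$. Likewise, $(R_jB_j)^\top z$ is determined by $R_j^\top z$.

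Only the averages carry information about $R_j$, and the marginal law of each does not depend on $R_j$. Given $R_j$, the entries of $(\bar S,R_j^\top\bar S')$ form $rd$ independent Gaussian pairs. Their squared correlation is
$$
\varrho^2=\frac{hh'}{(1+h)(1+h')},\qquad h'=\frac{b^2T\lambda}d .
$$
Comparing with the product of the two marginals yields
$$
I(R_j;\Sigma_j)\le-\frac{rd}2\log(1-\varrho^2)\le\frac{rd\,hh'}2=\frac{rk}2\cdot\frac{(4\kappa bT^2q)^2}{\varphi^3}\le\frac{rk}2 .
$$

For the last block, write $B_T$ as its conditional mean given its copies plus a residual $W_T$. The entries of $W_T$ are i.i.d. $\mathcal N(0,1/(d(1+h)))$ and independent of the copies. Let $\Omega$ contain these copies, $W_T$, $B_0$, and all auxiliary randomness of the simulation and the procedure.

The simulation is now an observer as in Lemma 6. Let $P$ project onto the span of all $z$ for which $B_T^\top z$ is requested in rounds $1,\dots,T$. The doses of round $T$ are chosen after round $T-1$, so $P$ is $\mathcal F_{T-1}$-measurable. Hence
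$$
\mathbb E\|Pu_T\|^2\le36T^2k/r\le72T^3\varphi .
$$

*Step 4: the unmeasured component.* The simulated data depend on $W_T$ only through the adaptively requested products $W_T^\top z$. Condition on these products, on $u_1$, on all $(R_j,\Sigma_j)$, and on all parts of $\Omega$ other than $W_T$. This fixes $\hat\theta$, $P$ and $u_T$. It also fixes $\beta^\circ$ up to the term $c_TW_T^\top(I-P)u_T$.

By Gaussian rotation invariance and induction over the requests, $(I-P)W_T$ is conditionally distributed as $I-P$ times a fresh copy of $W_T$. Therefore
$$
\mathbb E\|\hat\theta-\beta^\circ\|^2\ge\frac{c_T^2\,\mathbb E\|(I-P)u_T\|^2}{1+h}\ge\rho_T(\kappa')^2\,\frac{1-72T^3\varphi}{1+h}.
$$
The square root of the last fraction is at least $1-72T^3\varphi-h$. Substituting into (3) finishes the proof. ∎

### 5.3 Matching the Bounds

*Proof of Theorem 1.* Part (a) follows from Proposition 4 and from Proposition 5 with $T\to\infty$. Proposition 5 also gives the upper bounds in (b) and (c).

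For the lower bounds, put $\psi=n_\star/n_G$. The quantity $n_\star$ is at least $N^2/m$, and at least the geometric mean of $dN/m^2$ and $N^2/m$. Hence
$$
\delta\le2\psi,\qquad N^{-1/2}\le m^{-1/2}\le\psi,\qquad 3\delta+3e^{-N/8}\le12\psi . \tag{5}
$$

*Lower bound in (c).* Here $\psi\le q$. We may assume that $q$ is below a small constant depending on $\kappa$, since otherwise the claim is trivial. For $T=1$, use Proposition 4 and $n/n_1=q\sqrt{N/d}\le q^2$.

For $T\ge2$, apply Proposition 8 with $\varphi=(4\kappa^3T^2q)^{2/3}$, which is admissible by (5). The two terms subtracted inside the parentheses total at most $CT^5q^{2/3}$. Moreover,
$$
T^5\rho_T(\kappa')\le2T^5e^{-(T-1)\omega}\le C .
$$
The derivative of $y\mapsto1/\cosh(ty)$ is bounded in absolute value by $1/y$. So $\rho_T(\kappa)-\rho_T(\kappa')\le C\delta$, uniformly in $T$. With (5), this proves (c).

*Lower bound in (b).* By monotonicity in $n$, we may assume $n\ge n_G$. Put $\tau=n_G/n\le1$. In view of Proposition 4, it suffices to show $\mathcal E_T(n)\gtrsim\tau^{T-1}$.

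Let $A\ge1$ be a large constant, fixed below. If $\tau^{T-1}\le A\sqrt{n_\star/n}$, Proposition 4 already gives the claim. Otherwise, since $n_\star/n=\psi\tau$,
$$
\psi<\tau^{2T-3}/A^2\le\tau^{T-1}/A^2 . \tag{6}
$$

Apply Proposition 8 to the smaller model class with $\kappa_0=1+c_0\tau$ in place of $\kappa$, taking $\varphi=1/(288T^3)$. Choose $0<c_0\le\min\{1,\kappa-1\}$ with $(12c_0T^2)^{2/3}\le\varphi$. With $b_0=(\kappa_0^2-1)/2$ and $q=1/\tau$, we have $4\kappa_0b_0T^2q\le12c_0T^2$, as required.

By (5) and (6), for $A$ large enough,
$$
1/N\le\varphi,\qquad \kappa_0'\ge1+c_0\tau/2,\qquad 2\kappa_0^2T^2q\delta/\varphi\le1/4 .
$$
Since $\rho_T(y)\ge((y-1)/(y+1))^{T-1}$, we conclude that
$$
\mathcal E_T(n)\ge\Big(\tfrac12(c_0/6)^{T-1}-12A^{-2}\Big)\tau^{T-1}.
$$
The coefficient is positive for $A$ large enough in terms of $\kappa$ and $T$. ∎

## 6 Conclusion

In the well-conditioned linear Gaussian model, better subset selection cannot improve the worst-case rate of independently randomized instruments. Adaptive doses can, by the factor $n_1/n_\star$ in sample size. For budgets well between $n_\star$ and $n_G$, each additional round is worth exactly one Chebyshev step.

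The results have limits. The procedures need signed fractional doses and order $N/m$ instrument subsets per round. The lower bounds use worst-case confounding, so they leave room for gains under the generic confounding model behind the stopping rule of Ailer et al. We have not optimized the dependence of the constants on $\kappa$. At $n\asymp n_\star$ and $n\asymp n_G$ we determine only the order of the error.
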